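# A SHORT PROOF OF THE COLORING BOUNDS FOR THE STABLE SET AND VERTEX COVER PROBLEMS

Claude

*Autonomous unpublished manuscript*

Hochbaum showed that, given a coloring of a weighted graph in $k\ge 2$ colors, the stable set and vertex cover problems can be approximated within factors $2/k$ and $2-2/k$ in $O(nm\log n)$ steps, where $n$ and $m$ are the numbers of vertices and edges. We prove this theorem with one minimum cut and one averaging argument, without linear programming or fixing of variables. We also derive the corresponding bounds for graphs of maximum degree $k\ge 2$ without Brooks' theorem.

## 1. Introduction

Let $G$ be a graph with vertex set $V$, in which each vertex $v$ has a positive weight $w_v$, and write $w(U)$ for the total weight of $U\subseteq V$. A set of vertices is a *cover* if it meets every edge, and is *stable* if it contains no edge. We denote the least weight of a cover by $\tau$ and the greatest weight of a stable set by $\alpha$. Covers and stable sets are complements of each other, so $\alpha+\tau=w(V)$. A *coloring* in $k$ colors is a partition of $V$ into $k$ stable sets, called classes.

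Hochbaum [7, Theorem 1] proved that such a coloring can be turned efficiently into a stable set of weight at least $(2/k)\alpha$ and a cover of weight at most $(2-2/k)\tau$. We give a simpler proof, with the same factors and the same running time.

The original proof has two stages. The first obtains an optimal solution of the linear programming relaxation with values in $\{1,\frac12,0\}$, following Nemhauser and Trotter [10]. It does so by a minimum cut in a doubled graph; a complete account is in [6]. The second stage partitions $V$ into sets $P,Q,R$ according to these values and notes that all neighbors of $R$ lie in $P$. It then adds the heaviest color class of $Q$ to $R$ and compares the result, part by part, with the value of the relaxation.

The later proofs of the cover bound known to us also pass through a half-integral solution. They include Singh's extension to fractional colorings [11], the distributed version of Faour, Fuchs and Kuhn [3], and the recent treatment by Han and Veldt [5]. One can shorten the first stage by reading $P,Q,R$ directly off the cut, but this leaves the second stage as it was.

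We keep the minimum cut and replace the rest. The cut supplies two sets of vertices, of total weight at most $2\tau$. We observe that if one color class is deleted from the first set and a *different* class from the second, then the union of what remains is a cover. Running cyclically through the colors deletes each element of each set exactly once, which gives the factor $2(1-1/k)$. Reversing the two set differences gives stable sets and the factor $2/k$. No fractional solution is formed, the vertices are not divided into types, and each bound is a single sum.

Two earlier ideas are close to this one. For stable sets alone, the relaxation can be avoided by solving the problem exactly on bipartite subgraphs made of two color classes; see Monnot [9], and Halldórsson [4] for partitioning arguments in general. Our stable sets also lie in two classes. That argument does not give the cover bound, since the complement of a good stable set can be a poor cover. Averaging over $k$ shifts is familiar from Baker's approximation schemes for planar graphs [1]. We are not aware of an earlier use of different colors on the two sides of the cut.

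Section 2 describes the cut and Section 3 proves the theorem. Section 4 treats graphs of bounded degree. The only result we use without proof is the flow algorithm also used in [7]: a minimum source–sink cut in a network with $N$ nodes and $M$ arcs can be found in $O(NM\log N)$ steps [12]. For $k=2$ the theorem asks for an optimal cover of a weighted bipartite graph, so an exact subroutine of this kind is to be expected.

## 2. Doubling the input

Let $G$ have $n$ vertices and $m$ edges. Isolated vertices can be set aside and added to the stable set at the end, and a graph without edges needs no further work. We therefore assume $2\le n\le 2m$.

Call two sets $X,Y\subseteq V$ a *covering pair* if

$$u\in X\ \text{ or }\ v\in Y\qquad\text{for every ordered pair }(u,v)\text{ of adjacent vertices.}\tag{1}$$

An optimal cover taken twice is a covering pair. Hence a covering pair of least total weight satisfies

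$$w(X)+w(Y)\le 2\tau. \tag{2}$$

To find one we use the network of [7], which is based on a doubling due to Edmonds and Pulleyblank (see [10]). For each vertex $v$ take two nodes $a_v,b_v$, with arcs of capacity $w_v$ from the source to $a_v$ and from $b_v$ to the sink. For each ordered pair $(u,v)$ of adjacent vertices add an arc of infinite capacity from $a_u$ to $b_v$.

Cuts correspond one-to-one to pairs of subsets of $V$ through

$$X=\{v: a_v\text{ is on the sink side}\},\qquad Y=\{v: b_v\text{ is on the source side}\}.$$

Condition (1) says exactly that no infinite arc leaves the source side, and in that case the capacity of the cut is $w(X)+w(Y)$. The network has $2n+2$ nodes and $2n+2m$ arcs. Thus a minimum cut gives sets satisfying (1) and (2) in $O(nm\log n)$ steps.

## 3. Colored graphs

**Theorem 1** (Hochbaum [7]). *Suppose that a weighted graph with $n$ vertices and $m$ edges can be colored in $k\ge2$ colors in $s$ steps. Then a stable set of weight at least $(2/k)\alpha$ and a cover of weight at most $(2-2/k)\tau$ can be found in $s+O(nm\log n)$ steps.*

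**Proof.** Let $V_1,\dots,V_k$ be the color classes and put $V_{k+1}=V_1$. Find $X,Y$ satisfying (1) and (2), and for $i=1,\dots,k$ set

$$S_i=(V_i\setminus X)\cup(V_{i+1}\setminus Y),\qquad C_i=(X\setminus V_i)\cup(Y\setminus V_{i+1}).$$

Each $S_i$ is stable: an edge inside it would join some $u\in V_i\setminus X$ to some $v\in V_{i+1}\setminus Y$, contrary to (1).

Each $C_i$ is a cover. List the classes with $V_{i+1}$ first and $V_i$ last. Given an edge, call its end in the earlier class $u$ and its other end $v$. Then $u\notin V_i$ and $v\notin V_{i+1}$, so by (1) one of $u,v$ lies in $C_i$.

As $i$ runs from $1$ to $k$, each of $V_i$ and $V_{i+1}$ runs once through the classes. By (2),

$$\sum_{i=1}^k w(S_i)=w(V\setminus X)+w(V\setminus Y)\ge 2\alpha,$$

$$\sum_{i=1}^k w(C_i)\le (k-1)\bigl(w(X)+w(Y)\bigr)\le 2(k-1)\tau .$$

So the heaviest $S_i$ and the lightest $C_i$ meet the stated bounds.

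Discarding empty classes only improves both factors, so we may assume $k\le n$. Forming and weighing all the sets then takes $O(n^2)=O(nm)$ steps. □

The stable set and cover produced in [7] are complements of each other. If this is wanted, let $S$ and $C$ be the two sets just found. The heavier of the stable sets $S$ and $V\setminus C$, together with its complement, meets both bounds.

It is essential to delete different classes from $X$ and $Y$. On a path with three vertices of unit weight and center $c$, the lightest covering pair is $X=Y=\{c\}$, and deleting the class of $c$ from both sets leaves nothing. The earlier proofs avoid this by giving special treatment to $P=X\cap Y$ and $R=V\setminus(X\cup Y)$. Here the shift from $i$ to $i+1$ has that effect by itself: it keeps a vertex of $P$ in every $C_i$, and it puts a vertex of $R$ in two of the sets $S_i$.

The analysis of Theorem 1 is tight for every $k$. Take a cycle of length $2k$ with unit weights, colored $1,\dots,k,1,\dots,k$, so that $\alpha=\tau=k$. Applying (1) to the $2k$ clockwise pairs gives $|X|+|Y|\ge 2k$, so $X=V$, $Y=\emptyset$ is a lightest covering pair. For this pair every $S_i$ has $2$ vertices and every $C_i$ has $2k-2$.

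## 4. Graphs of bounded degree

The bounds in [7] for planar graphs and for graphs of given degeneracy follow by supplying a suitable coloring to Theorem 1, and we have nothing to add to them. The bound for maximum degree $k$ [7, Corollary 1B] takes more work there. It uses Brooks' theorem [2] in the algorithmic form of Lovász [8], with separate algorithms for complete graphs and for paths and cycles.

These can be replaced by two standard devices. One is to branch on the ends of an edge. The other is to color greedily toward a root, which is the easy step of Lovász's proof.

**Corollary 1A.** *In a weighted graph with $n$ vertices and all degrees at most $k$, where $k\ge2$, a stable set of weight at least $(2/k)\alpha$ and a cover of weight at most $(2-2/k)\tau$ can be found in $O(kn^2\log n)$ steps.*

**Proof.** Working in each component separately, we may assume that $G$ is connected and has an edge $uv$. For each $z\in\{u,v\}$, color $G-z$ greedily in order of nonincreasing distance from $z$ in $G$. When a vertex is reached, it has an uncolored neighbor in $G$ that is closer to $z$, possibly $z$ itself. So at most $k-1$ of its neighbors are colored, and $k$ colors suffice. This takes $O(kn)$ steps.

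Theorem 1 now gives a stable set $S^z$ and a cover $C^z$ of $G-z$. Return the heavier of $S^u,S^v$ and the lighter of the covers $C^u\cup\{u\}$, $C^v\cup\{v\}$ of $G$. Since $m\le kn/2$, the running time is as stated.

An optimal cover $C^*$ of $G$ contains some $z\in\{u,v\}$. For this $z$, the graph $G-z$ has the stable set $V\setminus C^*$ of weight $\alpha$ and the cover $C^*\setminus\{z\}$ of weight $\tau-w_z$. Therefore $w(S^z)\ge(2/k)\alpha$ and

$$w(C^z\cup\{z\})\le(2-2/k)(\tau-w_z)+w_z\le(2-2/k)\tau. \qquad\square$$

## References

[1] B.S. Baker, Approximation algorithms for NP-complete problems on planar graphs, J. ACM 41 (1994) 153–180.

[2] R.L. Brooks, On colouring the nodes of a network, Proc. Cambridge Philos. Soc. 37 (1941) 194–197.

[3] S. Faour, M. Fuchs and F. Kuhn, Distributed CONGEST approximation of weighted vertex covers and matchings, arXiv:2111.10577 (2021).

[4] M.M. Halldórsson, Approximations of weighted independent set and hereditary subset problems, J. Graph Algorithms Appl. 4(1) (2000) 1–16.

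[5] S. Han and N. Veldt, An improved combinatorial algorithm for edge-colored clustering in hypergraphs, arXiv:2603.03273 (2026).

[6] S. Har-Peled, Approximately: independence implies vertex cover, arXiv:2308.00840 (2023).

[7] D.S. Hochbaum, Efficient bounds for the stable set, vertex cover and set packing problems, Discrete Appl. Math. 6 (1983) 243–254.

[8] L. Lovász, Three short proofs in graph theory, J. Combin. Theory (B) 19 (1975) 269–271.

[9] J. Monnot, A simple approximation algorithm for WIS based on the approximability in $k$-partite graphs, Cahier du LAMSADE 215, Université Paris-Dauphine (2003).

[10] G.L. Nemhauser and L.E. Trotter, Vertex packings: structural properties and algorithms, Math. Programming 8 (1975) 232–248.

[11] M. Singh, Integrality gap of the vertex cover linear programming relaxation, arXiv:1907.11209 (2019).

[12] D.D. Sleator and R.E. Tarjan, A data structure for dynamic trees, J. Comput. System Sci. 26 (1983) 362–391.
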